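# Adapting to the Variance of the Best Policy in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a contextual bandit learner gains when the best policy has steady losses and nothing is assumed about the others. Suppose there are $K$ actions, $N$ policies and $T$ rounds, and let $H=K\ln N$. For large policy classes, and up to factors polylogarithmic in $KT$ and an additive $H$, we show that:

1. if the best policy has unnormalized variance at most $Q$, the minimax regret is $\min\{(HQT)^{1/3},\sqrt{HT}\}$, unlike the $\sqrt Q$ rate for experts and multi-armed bandits;
2. for any restriction on the distribution of the best policy's losses that keeps their mean at most $1/2$, the minimax regret is determined by the distance between the mean and a lower-tail average;
3. one algorithm with one parameter attains all these rates against an adversary, while the lower bounds hold for i.i.d. data.

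The algorithm uses the correction term of Wei and Luo (2018) to charge estimation variance to the comparator. It replaces their log-barrier with a trimming step, and it uses negative regret to pay for locating the unknown loss level of the best policy.

## 1 Introduction

In the contextual bandit problem (Auer et al., 2002), a learner repeatedly sees a context, chooses one of $K$ actions, and observes the loss of that action alone. It competes with the best of $N$ policies. Since $N$ is typically huge, useful guarantees depend on it only through $H=K\ln N$. The worst-case benchmark is the $O(\sqrt{HT})$ regret of Exp4.

One would like better guarantees whenever the best policy is well behaved, however erratic the other policies are. Two standard measures are its total loss $L^*$ and its unnormalized variance $Q^*$. Either can replace $T$ under full information (Steinhardt and Liang, 2014) and in multi-armed bandits (Allenberg et al., 2006; Wei and Luo, 2018).

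For contextual bandits, the question about $L^*$ was posed by Agarwal et al. (2017a) and answered by Allen-Zhu et al. (2018). To our knowledge, the question about $Q^*$ has remained open. Running the algorithm of Wei and Luo with one arm per policy gives $\tilde O(\sqrt{NQ^*}+N)$. As Wei et al. (2020) point out, its log-barrier regularizer forces polynomial dependence on $N$.

We settle the variance question through a more general quantity. For a policy $\pi$ with losses $y_1,\dots,y_T$ and for $\alpha\in(0,1]$, define the *spread*

$$
S_\alpha(\pi)=\min_{b\in\mathbb R}\sum_{t=1}^T\big[\alpha(y_t-b)_++(b-y_t)_+\big].\tag{1}
$$

Our results are as follows (see also Table 1).

- An algorithm with parameter $\alpha$ has regret at most $S_\alpha(\pi)+\tilde O(H/\alpha)$ against every policy $\pi$ simultaneously, even for an adaptive adversary. (Section 3.2)
- Given a bound $Q\ge Q^*$, this yields regret $\tilde O((HQT)^{1/3}+H)$. For example, suppose $Q$ is constant and the best policy has average loss $1/2$. The dependence on $T$ is then $T^{1/3}$, whereas worst-case and small-loss bounds give $\sqrt T$. (Section 3.3)
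- The spread term is necessary for every loss distribution with mean at most $1/2$, and the parameter $\alpha$ cannot be removed. (Section 4.1)
- Together these bounds characterize the minimax regret for every family of such distributions. In particular, regret $\mathrm{poly}(K,\ln N,\ln T)\sqrt{1+Q}$ is impossible. (Section 4.2)

**Table 1.** Minimax rates, each capped at $\sqrt{HT}$. Corollary 7 gives the precise statement. The first row was already known.

| Assumption on the best policy's losses | Rate |
|---|---|
| total loss at most $L$ | $\sqrt{HL}$ |
| unnormalized variance at most $Q$ | $(HQT)^{1/3}$ |
| $\sum_t\lvert y_t-c\rvert^p\le M$ for an unknown $c$, with $p\ge1$ | $\big((HT)^{p-1}M\big)^{1/(2p-1)}$ |
| contained in an unknown interval of length $r$ | $\sqrt{HTr}$ |

If the minimizing $b$ in (1) were known, one could run a small-loss algorithm on the losses $(\ell-b)_+$. The difficulty is that $b$ depends on the policy and on losses that are mostly unobserved. We address this with two ideas from Wei and Luo (2018).

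- **A correction term.** Adding a quadratic term to the loss estimator moves the second-order part of the regret onto the comparator. With an entropy regularizer this term is normally too large. We trim the sampling probabilities so that the resulting downward bias cancels it.
- **Negative regret.** In their path-length analysis, an inaccurate prediction for an arm is paid for by the learner's lead over that arm. Here, each update of a guess for $b$ either makes geometric progress or follows a period in which the learner gained a large lead.

**Related work.** Variance bounds for experts were developed by Cesa-Bianchi et al. (2007), Hazan and Kale (2010), and Steinhardt and Liang (2014), whose correction term Wei and Luo adapted to bandits. Entropy with several learning rates appears in Bubeck et al. (2017), and Chen et al. (2021) combine it with optimism and corrections. Negative regret is also central to Agarwal et al. (2017b). Lattimore (2015) studies unequal regret guarantees across comparators.

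Removing small sampling probabilities is a known route to small-loss bounds (Allenberg et al., 2006; Allen-Zhu et al., 2018), and our trimming is a soft version of it. Later small-loss results concern regression oracles (Foster and Krishnamurthy, 2021), classification oracles (arXiv:2612.44162), and feedback graphs (Zhang et al., 2026). Small-loss bounds give no improvement when $L^*=\Theta(T)$.

The closest work is Wei et al. (2020). For constant $K$ they obtain the rate $\min\{\sqrt{\mathcal E}\,T^{1/4},\sqrt T\}$, up to logarithms, where $\mathcal E$ sums the squared error of a given predictor on the *worst* action of each round. We constrain only the best policy and receive no predictor. Our lower bound follows theirs in hiding one good action among many contexts. Variance-dependent bounds for regression-based methods, such as Jia et al. (2024), assume a correct model of the mean losses, which we do not.

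## 2 Problem Setup and Algorithm Overview

The learner knows $T\ge2$ and a class $\Pi$ of $N\ge2$ maps from contexts to $[K]$. In round $t$, the environment chooses a context $x_t$ and losses $\ell_t\in[0,1]^K$, possibly depending on earlier rounds. The learner sees $x_t$, draws $a_t$, and observes $\ell_t(a_t)$. Write $y_t(\pi)=\ell_t(\pi(x_t))$ and $L(\pi)=\sum_ty_t(\pi)$. The regret is

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\min_{\pi\in\Pi}\mathbb E\,L(\pi),
$$

and a policy attaining the minimum is called optimal.

**Notation.** We write $x_+=\max\{x,0\}$. The symbol $\tilde O$ hides factors polylogarithmic in $KT$, but never $\ln N$. For a law $\nu$ on $[0,1]$, let

$$
s_\alpha(\nu)=\min_b\ \mathbb E_{y\sim\nu}\big[\alpha(y-b)_++(b-y)_+\big].
$$

This is continuous and nondecreasing in $\alpha$. Here and in (1), the minimum is attained in $[0,1]$. By the formula of Rockafellar and Uryasev (2000), $s_\alpha(\nu)/\alpha$ is the mean of $\nu$ minus the average of its lowest $\alpha/(1+\alpha)$ fraction. The proofs do not use this interpretation.

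Given $\alpha$, set $J=\lceil\log_2T\rceil$, $\varepsilon=\alpha/(500J^2)$ and $\Lambda=\ln N+3J$. For $0\le j\le J$, set

$$
\tau_j=\varepsilon2^{-j},\qquad \eta_j=\frac{\tau_j}{4K},\qquad B_j=\frac{9\Lambda}{\eta_j},\qquad A_j=\frac{B_j}{\varepsilon}.
$$

These choices give

$$
B_j=2^jB_0,\qquad \tau_jA_j=B_0=\frac{36K\Lambda}{\varepsilon},\qquad 4KJ\le\frac1{\eta_j},\qquad A_J\ge36T.\tag{2}
$$

### 2.1 Algorithm Overview

The algorithm keeps a copy of $\Pi$ at each *level* $j$ in an active set $\mathcal J\subseteq[J]$. Level $j$ has learning rate $\eta_j$ and a *baseline* $b_j\in[0,1]$. The baseline is the optimistic prediction for every policy at that level, and only the loss above it is estimated.

Let $\tau=\sum_{j\in\mathcal J}\tau_j\le\varepsilon$ and $Z=1-\tau\ge1/2$. We run optimistic Online Mirror Descent (OMD) with the following domain and divergence:

$$
\Omega=\Big\{w\in\Delta(\mathcal J\times\Pi):\ \sum_\pi w(j,\pi)\ge\tau_j\ \text{ for all }j\in\mathcal J\Big\},
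$$

$$
D(u,w)=\sum_{j,\pi}\frac1{\eta_j}\Big(u(j,\pi)\ln\frac{u(j,\pi)}{w(j,\pi)}-u(j,\pi)+w(j,\pi)\Big).
$$

**Algorithm 1: Trim-OMD**, started at round $s$ with inputs $\mathcal J$ and $(b_j)_{j\in\mathcal J}$.

Set $m(j,\pi)=b_j$ and $w'_s(j,\pi)=\tau_j/(N\tau)$. For $t=s,s+1,\dots$:

1. Compute $w_t=\arg\min_{w\in\Omega}\{\langle w,m\rangle+D(w,w'_t)\}$.
2. Receive $x_t$ and let $q_t(j,a)=\sum_{\pi:\pi(x_t)=a}w_t(j,\pi)$.
3. For each $j$, choose $h_t(j)$ such that $\sum_a\min\{q_t(j,a),h_t(j)\}=\tau_j$.
4. Draw $(j_t,a_t)$ from $p_t(j,a)=(q_t(j,a)-h_t(j))_+/Z$. Play $a_t$ and let $c_t=(\ell_t(a_t)-b_{j_t})_+$.
5. Form the estimator and its corrected version:
$$
\hat c_t(j,\pi)=\frac{Zc_t\,\mathbb 1\{j=j_t,\ \pi(x_t)=a_t\}}{q_t(j_t,a_t)},\qquad g_t(j,\pi)=\hat c_t(j,\pi)+\eta_j\hat c_t(j,\pi)^2.
$$
6. Update $w'_{t+1}=\arg\min_{w\in\Omega}\{\langle w,m+g_t\rangle+D(w,w'_t)\}$.

Step 3 is feasible by the definition of $\Omega$. It removes mass exactly $\tau_j$ from level $j$, so $p_t$ is a distribution and

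$$
h_t(j)\ge\tau_j/K=4\eta_j.\tag{3}
$$

We measure progress by the observable *surrogate loss*

$$
\tilde\ell_t=\sum_{j,a}p_t(j,a)b_j+c_t\in[0,2].
$$

Its conditional mean is $\sum_{j,a}p_t(j,a)\max\{\ell_t(a),b_j\}$. Hence $\mathbb E\,\ell_t(a_t)\le\mathbb E\,\tilde\ell_t$.

**Computational efficiency.** Each round solves two convex programs in at most $JN$ variables. Like Exp4, the algorithm enumerates the policies, so our results concern regret rather than oracle efficiency.

## 3 Regret Bounds for Trim-OMD

### 3.1 Fixed Baselines

We begin with a guarantee for arbitrary baselines. The main proofs are in the appendices.

**Lemma 1.** *Condition on the history before a run of Trim-OMD. With probability at least $1-T^{-2}$, for every initial interval $I$ of the run, every $j\in\mathcal J$ and every $\pi\in\Pi$,*

$$
\sum_{t\in I}\tilde\ell_t\le\sum_{t\in I}\max\{y_t(\pi),b_j\}+2\sum_{k\in\mathcal J}\tau_k\sum_{t\in I}(y_t(\pi)-b_k)_++B_j.\tag{4}
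$$

The right side involves only the losses of $\pi$, and it contains no inverse probabilities. To see why, consider an action of weight $q>h$. Trimming multiplies its expected estimate by $1-h/q$. The correction and the concentration argument together cost a factor of at most $1+h/q$. The product is at most one.

The bound also explains the need for several levels. A policy with widely varying losses needs a low baseline. A low baseline $b_k$ increases the middle term for every comparator, so $\tau_k$ must be small. This makes $B_k$ large, which is acceptable against a policy with large spread.

### 3.2 Increasing Baselines

We learn the baselines from below and restart after each change.

**Algorithm 2: Trim-OMD+.** Initialize $\mathcal J=[J]$ and $b_j=0$ for all $j$. Repeat until round $T$:

1. Start a fresh run of Trim-OMD. Its set of rounds $I$ is called a *segment*.
2. End the segment as soon as $X_k:=\sum_{t\in I}(\tilde\ell_t-b_k)\ge A_k$ for some $k\in\mathcal J$. Choose one such $k$ and say that it *triggers*.
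3. Set $b_k\leftarrow\min\{1,\ b_k+A_k/(2|I|)\}$. If $k$ has now triggered $6J$ times, remove it from $\mathcal J$.

By (2), level $J$ never triggers. There are therefore at most $6J(J-1)+1\le6J^2$ segments. Let $\mathcal G$ be the event that (4) holds in all of them. Since there are also at most $T$ segments, $\Pr(\mathcal G)\ge1-1/T$.

Fix a policy $\pi$ and a number $b\in[0,1]$. For a segment $I$, write

$$
r_I=\sum_{t\in I}(\tilde\ell_t-b),\qquad U_I=\sum_{t\in I}(y_t(\pi)-b)_+,\qquad U=\sum_IU_I.
$$

Let $j_0$ be the smallest $j\in[J]$ with $2^j\ge J$ and $A_j\ge8U$. It exists because $j=J$ qualifies.

**Lemma 2.** *On $\mathcal G$, the following hold for every $j\ge j_0$.*

- *(i) The baseline $b_j$ never exceeds $b$.*
- *(ii) Every segment in which $j$ is active has $r_I\le(1+2\varepsilon)U_I+5B_j$.*
- *(iii) If $j$ is removed, then at least $J$ segments have $r_I\le-A_j$.*

Part (iii) supplies the negative regret. Losing level $j$ forces us to use a level with a larger additive term, but the lead already gained exceeds that cost. This gives our main upper bound.

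**Theorem 3.** *For every $\alpha\in(0,1]$ and every adaptive environment, Trim-OMD+ satisfies*

$$
\mathbb E\sum_{t=1}^T\ell_t(a_t)\le\mathbb E\min_{\pi\in\Pi}\big\{L(\pi)+S_\alpha(\pi)\big\}+O\Big(\frac{K\ln(NT)\ln^5T}{\alpha}\Big).
$$

### 3.3 Variance Bound

Consider a fixed sequence of contexts and losses. Let $y_t$ be the losses of an optimal policy $\pi^*$, let $\mu$ be their average, and let $Q^*=\sum_t(y_t-\mu)^2$.

Take $b=\mu-\delta$ with $\delta>0$. Then

$$
(b-y_t)_+\le\frac{(y_t-\mu)^2}{4\delta},\qquad \sum_t(y_t-b)_+=T\delta+\sum_t(b-y_t)_+.
$$

It follows that $S_\alpha(\pi^*)\le\inf_{\delta>0}\{\alpha T\delta+Q^*/(2\delta)\}=\sqrt{2\alpha TQ^*}$.

**Corollary 4.** *Trim-OMD+ has $\mathrm{Reg}\le\sqrt{2\alpha TQ^*}+\tilde O(H/\alpha)$. If $Q^*\le Q$, the choice $\alpha=H/(H+(HQT)^{1/3})$ gives*

$$
\mathrm{Reg}=\tilde O\big((HQT)^{1/3}+H\big).
$$

## 4 Optimality of the Spread

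The next theorem matches the two terms of Theorem 3 for each loss distribution separately.

**Theorem 5.** *Let $K\ge3$, $n\ge3$ and $d\ge1$ be integers with $T\ge16dn$. Let $\alpha=1/(n-1)$, and let $\nu$ be a law on $[0,1]$ with mean at most $1/2$. There are a class of at most $(nK)^d$ policies and a family $\mathcal F$ of i.i.d. environments, each having an optimal policy whose loss has law $\nu$, such that:*

- *(a) Every algorithm has $\mathrm{Reg}\ge\frac1{144}\min\{dnK,\ Ts_\alpha(\nu)\}$ in some member of $\mathcal F$.*
- *(b) If $d=1$, there is a further i.i.d. environment in which an optimal policy has constant loss. Every algorithm with regret at most $nK/24$ in that environment has $\mathrm{Reg}\ge Ts_\alpha(\nu)/8$ in some member of $\mathcal F$.*

### 4.1 Limits of Adaptation

Part (b) shows that $\alpha$ represents a real trade-off. Regret of order $K/\alpha$ against constant-loss policies forces regret of order $Ts_\alpha(\nu)$ against policies with law $\nu$. For fixed $K$ and $\nu$ uniform on $\{0,1\}$, polylogarithmic regret in the first case forces regret $T/\mathrm{polylog}(T)$ in the second. Thus no algorithm attains the tuned rate of Corollary 4 for all $Q$ at once.

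The construction also separates variance from prediction error. For multi-armed bandits, Wei and Luo bound the regret by the squared error of any predictor on the best arm alone. This has no contextual counterpart.

To see this, take $T\ge400K$, $d=1$ and $n=\lceil\sqrt{T/K}\rceil$. Let $\nu$ put mass $1/n$ on $0$ and the rest on $1/2$, so that $s_\alpha(\nu)=1/(2n)$. In the environments of Appendix C, the fixed predictor $(\frac12,\frac12,0,\dots,0)$ is exact on every action that the optimal policy $\pi_\theta$ takes. Part (a) nevertheless gives regret $\Omega(\sqrt{KT})$.

### 4.2 Minimax Rates

Consider oblivious environments, which may be randomized and so include i.i.d. ones. The *profile* of a policy $\pi$ is the law of $y_t(\pi)$ at an independent, uniformly random round $t$. For a fixed sequence, this is the empirical distribution of the policy's losses.

For a nonempty family $\mathcal P$ of laws, let $\mathcal R(\mathcal P)$ be the minimax regret over environments in which some optimal policy has its profile in $\mathcal P$, for the worst class of at most $N$ policies. Define

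$$
\rho(\nu)=\min_{0<\alpha\le1}\Big\{\frac H\alpha+Ts_\alpha(\nu)\Big\},\qquad \rho(\mathcal P)=\sup_{\nu\in\mathcal P}\rho(\nu).
$$

**Theorem 6.** *For every $\mathcal P$, we have $\mathcal R(\mathcal P)=\tilde O(\rho(\mathcal P))$. Suppose also that $K\ge3$, $N\ge KT$, all laws in $\mathcal P$ have mean at most $1/2$, and $\rho(\mathcal P)>16H$. Then*

$$
\mathcal R(\mathcal P)\ge\frac{\rho(\mathcal P)}{576\ln(KT)},
$$

*even if the environments are restricted to be i.i.d.*

In the following corollary, the sums in Table 1 are read as $T$ times the corresponding expectation under the profile. No restriction on the mean is needed.

**Corollary 7.** *For any row of Table 1, let $V$ be the smaller of the listed rate and $\sqrt{HT}$. The minimax regret is $\tilde O(V+H)$. If $K\ge3$, $N\ge KT$ and $V>64H$, it is also $\Omega(V/\ln(KT))$.*

Up to logarithms, a variance bound on the best policy therefore helps exactly when $Q\ll\sqrt{HT}$.

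## 5 Conclusions and Discussions

For large policy classes, the benefit of a steady best policy is governed by how far its mean loss lies above its lower tail. The variance rate $(HQT)^{1/3}$ is one consequence.

Three questions remain:

1. Can the logarithmic factors, which we have not optimized, be reduced?
2. Is Theorem 3 attainable by an oracle-efficient algorithm for i.i.d. data?
3. What replaces Theorem 6 for families whose means approach $1$? There exploration is cheap, and the bounds of Auer et al. (2002) in terms of total reward can be smaller than $\rho$.

## Appendix A. Proof of Lemma 1

**Step 1: moving the second-order term to the comparator.** This step follows the argument of Wei and Luo (2018, Lemma 1).

The iterates are strictly positive, since the regularizer is an entropy and $\Omega$ contains a positive point. First-order optimality in the two updates gives, for every $u\in\Omega$,

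$$
\begin{aligned}
\langle w'_{t+1}-u,m+g_t\rangle&\le D(u,w'_t)-D(u,w'_{t+1})-D(w'_{t+1},w'_t),\\
\langle w_t-w'_{t+1},m\rangle&\le D(w'_{t+1},w'_t)-D(w'_{t+1},w_t)-D(w_t,w'_t).
\end{aligned}
$$

For scalars $w,\eta>0$ and $v,g\ge0$, maximizing over $v$ shows that

$$
(w-v)g-\frac1\eta\Big(v\ln\frac vw-v+w\Big)\le\frac w\eta\big(e^{-\eta g}-1+\eta g\big)\le\frac{\eta wg^2}2.
$$

Apply this coordinatewise to $\langle w_t-w'_{t+1},g_t\rangle-D(w'_{t+1},w_t)$ and add the two preceding inequalities. We obtain

$$
\langle w_t-u,m+g_t\rangle\le D(u,w'_t)-D(u,w'_{t+1})+\frac12\sum_{k,\pi}\eta_kw_t(k,\pi)g_t(k,\pi)^2.
$$

A sampled pair has $q_t(j_t,a_t)>h_t(j_t)$, so (3) gives $\eta_k\hat c_t(k,\pi)\le1/4$. Hence $g_t\le\frac54\hat c_t$ and $\frac12\eta_kg_t^2\le\eta_k\hat c_t^2$ in every coordinate. The last term above is therefore at most $\langle w_t,g_t-\hat c_t\rangle$, and

$$
\langle w_t,m+\hat c_t\rangle\le\langle u,m+g_t\rangle+D(u,w'_t)-D(u,w'_{t+1}).\tag{5}
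$$

The total weight of level $k$ is $Z\sum_ap_t(k,a)+\tau_k$, and $\langle w_t,\hat c_t\rangle=Zc_t$. So the left side of (5) equals $Z\tilde\ell_t+\sum_k\tau_kb_k$.

**Step 2: choosing the comparator.** Fix $j$ and $\pi$, and take

$$
u=Z\,\mathbf e_{(j,\pi)}+\sum_{k\in\mathcal J}\tau_k\,\mathbf e_{(k,\pi)}\in\Omega.
$$

Every coordinate of $w'_s$ is at least $2^{-J}/N\ge e^{-\Lambda}$. Using (2), $\tau\ge\tau_j$ and $J\le\Lambda$,

$$
D(u,w'_s)\le\Lambda\Big(\frac1{\eta_j}+4KJ\Big)+\frac{4KJ}{\tau}\le\frac{2\Lambda+J}{\eta_j}\le\frac{3\Lambda}{\eta_j}.
$$

Sum (5) over $I$, cancel the terms $\tau_kb_k$, and divide by $Z\ge1/2$. This gives

$$
\sum_{t\in I}(\tilde\ell_t-b_j)\le\sum_{t\in I}g_t(j,\pi)+2\sum_k\tau_k\sum_{t\in I}g_t(k,\pi)+\frac{6\Lambda}{\eta_j}.\tag{6}
$$

**Step 3: cancelling the correction.** Fix $(k,\pi)$. Let $\mathbb E_t$ condition on the past and on $(x_t,\ell_t)$. Abbreviate

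$$
\eta=\eta_k,\qquad q=q_t(k,\pi(x_t)),\qquad h=h_t(k),\qquad f_t=(y_t(\pi)-b_k)_+.
$$

If $q\le h$, then $g_t(k,\pi)=0$. Otherwise put $z=\eta Zf_t/q$, so that $z\le h/(4q)\le1/4$ by (3). Then $\eta g_t(k,\pi)$ equals $z+z^2$ with probability $(q-h)/Z$, and is zero otherwise.

The inequality $e^v\le1+v+v^2$ on $[0,1]$ gives $e^{z+z^2}-1\le z(1+3z)$. Consequently,

$$
\mathbb E_t\,e^{\eta g_t(k,\pi)}\le1+\eta f_t\Big(1-\frac hq\Big)\Big(1+\frac hq\Big)\le e^{\eta f_t}.
$$

In both cases $\mathbb E_t\,e^{\eta(g_t(k,\pi)-f_t)}\le1$, so the running product of these exponentials is a nonnegative supermartingale. By Ville's maximal inequality, except with probability $e^{-\Lambda}$, every initial interval $I$ satisfies

$$
\sum_{t\in I}g_t(k,\pi)\le\sum_{t\in I}(y_t(\pi)-b_k)_++\frac\Lambda{\eta_k}.\tag{7}
$$

A union bound over $(k,\pi)$ gives failure probability at most $Je^{-3J}\le T^{-2}$.

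Finally, substitute (7) into (6). By (2), the additive terms total at most

$$
\frac\Lambda{\eta_j}+8KJ\Lambda+\frac{6\Lambda}{\eta_j}\le\frac{9\Lambda}{\eta_j}=B_j.
$$

This proves (4). ∎

## Appendix B. Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Throughout, $b_k$ denotes the baseline used during the segment under discussion. Each round adds at most $2\le A_k$ to $X_k$. Thus, at the end of any segment, every active level $k$ satisfies

$$
X_k\le2A_k,\qquad |I|(b-b_k)=X_k-r_I.\tag{8}
$$

We first prove the inequality in (ii) for any segment in which $j$ is active and $b_j\le b$. It is immediate if $r_I\le0$. If $r_I>0$, then (8) gives, for every active $k$,

$$
\sum_{t\in I}(y_t(\pi)-b_k)_+\le U_I+|I|(b-b_k)_+\le U_I+2A_k.
$$

Also $\max\{y_t(\pi),b_j\}\le b+(y_t(\pi)-b)_+$. By (4), (2) and $2^j\ge J$,

$$
r_I\le U_I+2\varepsilon U_I+4JB_0+B_j\le(1+2\varepsilon)U_I+5B_j.\tag{9}
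$$

We now prove (i) by induction over segments. Initially $b_j=0\le b$. Suppose that $b_j\le b$ during a segment in which $j$ triggers. Since $A_j\ge8U$ and $\varepsilon\le1/20$, inequality (9) gives

$$
r_I\le2U+5\varepsilon A_j\le A_j/2.
$$

Because $X_j\ge A_j$, identity (8) implies

$$
b-b_j\ge\frac{A_j}{2|I|}.\tag{10}
$$

The updated baseline is therefore at most $b$, and the cap at $1$ has no effect. This proves (i), and (ii) follows from (9).

For (iii), call a trigger of $j$ *ordinary* if its segment has $r_I>-A_j$. For such a trigger, (8) gives $|I|(b-b_j)\le3A_j$. The update then removes at least one sixth of the gap $b-b_j$.

This gap starts at most $1$ and never increases. By (10), it is at least $1/T$ just before each update. If there are $n\ge1$ ordinary triggers, it follows that $(6/5)^{n-1}\le T\le2^J$. Since $(6/5)^4>2$, we have $n\le4J+1\le5J$.

A removed level has triggered $6J$ times, so at least $J$ of its triggers are not ordinary. ∎

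**Proof of Theorem 3.** Work on $\mathcal G$, and fix $\pi$ and $b\in[0,1]$. Let $j^*$ be the smallest level $j\ge j_0$ that is never removed. It exists because level $J$ never triggers. Lemma 2(ii) applies with $j^*$ to all segments, of which there are at most $6J^2$.

*Case 1: $j^*>j_0$.* Level $j^*-1$ was removed. Apply Lemma 2(iii) to $J$ of its segments and Lemma 2(ii) to all other segments. Since $A_{j^*-1}=B_{j^*}/(2\varepsilon)$ and $\varepsilon\le1/(60J)$,

$$
\sum_Ir_I\le(1+2\varepsilon)U+30J^2B_{j^*}-\frac{JB_{j^*}}{2\varepsilon}\le(1+2\varepsilon)U.
$$

*Case 2: $j^*=j_0$.* Minimality of $j_0$ implies $2^{j_0}\le2J$ or $A_{j_0}\le16U$. Hence $B_{j_0}\le2JB_0+16\varepsilon U$, and

$$
\sum_Ir_I\le\big(1+2\varepsilon+480J^2\varepsilon\big)U+60J^3B_0.
$$

In both cases $\sum_Ir_I\le(1+\alpha)U+60J^3B_0$. Since $Tb+U=L(\pi)+\sum_t(b-y_t(\pi))_+$, we obtain

$$
\sum_t\tilde\ell_t\le L(\pi)+\sum_t\big[\alpha(y_t(\pi)-b)_++(b-y_t(\pi))_+\big]+60J^3B_0.
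$$

The event $\mathcal G$ does not depend on $(\pi,b)$, so we may minimize over both. Its complement contributes at most $2T\cdot T^{-1}=2$ to the expectation. The theorem follows from $\mathbb E\,\ell_t(a_t)\le\mathbb E\,\tilde\ell_t$ and $J^3B_0=O(K\Lambda J^5/\alpha)$. ∎

## Appendix C. Proof of Theorem 5

**Splitting the law.** Let $F^{-1}$ be the quantile function of $\nu$. Let $\nu_-$ and $\nu_+$ be the laws of $F^{-1}(\xi)$ for $\xi$ uniform on $(0,1/n)$ and on $(1/n,1)$, respectively. Then

$$
\nu=\tfrac1n\nu_-+\big(1-\tfrac1n\big)\nu_+.
$$

Denote their means by $\mu_-$ and $\mu_+$, and put $\Delta=\mu_+-\mu_-$. Since $n\ge3$ and $\nu$ has mean at most $1/2$, we have $\mu_+\le3/4$. Choosing $b=F^{-1}(1/n)$ gives

$$
s_\alpha(\nu)\le\frac{\mu_+-b}n+\frac{b-\mu_-}n=\frac\Delta n.\tag{11}
$$

**Environments.** Contexts $(g,i)$ are uniform on $[d]\times[n]$, and we call $g$ the group. Let $\Theta=[n]\times\{3,\dots,K\}$ and $P=|\Theta|\ge nK/3\ge3$. For $\theta\in\Theta^d$, the losses at context $(g,i)$ are drawn independently as follows:

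- action $1$ has the constant loss $\mu_+$;
- action $2$ has law $\nu_+$;
- action $a\ge3$ has law $\nu_-$ if $\theta_g=(i,a)$, and has loss $1$ otherwise.

These environments form $\mathcal F$.

The policy $\pi_\theta$ plays $a$ at $(g,i)$ if $\theta_g=(i,a)$, and plays action $2$ elsewhere. The class consists of these policies and the policy that always plays action $1$. Its size is $P^d+1\le(nK)^d$.

In environment $\theta$, the policy $\pi_\theta$ is optimal at every context, and its loss has law $\nu$. The regret is thus the expected sum of the nonnegative gaps between the mean loss of the chosen action and the best mean at its context. Let $G_g$ be the part of this sum that comes from group $g$.

**Part (a).** Draw $\theta$ uniformly and fix $g$. Couple the real run with a reference run in which all actions $a\ge3$ in group $g$ have loss $1$. The runs share their contexts, all other losses, and the learner's randomness. The reference run is independent of $\theta_g$.

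Say that a pair $(i,a)\in\Theta$ is *tried* when $a$ is played at $(g,i)$. The two runs agree until $\theta_g$ is first tried. Consider two events.

- $E_1$: $\theta_g$ is not among the first $\lfloor P/2\rfloor$ distinct pairs tried in the reference run (or among all tried pairs, if there are fewer). By independence, $\Pr(E_1)\ge1/2$.
- $E_2$: the context specified by $\theta_g$ occurs at least $T/(2dn)$ times. Its count is binomial with mean at least $16$, so Chebyshev's inequality gives $\Pr(E_2)\ge3/4$.

Suppose both events occur, which has probability at least $1/4$.

If the reference run tries at least $\lfloor P/2\rfloor$ pairs, the real run also tries the first $\lfloor P/2\rfloor\ge nK/9$ of them. Each has gap at least $1-\mu_+\ge1/4$.

Otherwise the real run never tries $\theta_g$. Every occurrence of the corresponding context then contributes a gap of at least $\Delta$. Therefore

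$$
\mathbb E\,G_g\ge\frac14\min\Big\{\frac{nK}{36},\ \frac{\Delta T}{2dn}\Big\}.
$$

Sum over $g$ and apply (11). This proves the bound on average over $\theta$, and hence for some $\theta$.

**Part (b).** Let $d=1$, and take the reference environment as the further environment. There, always playing action $1$ is optimal and has constant loss.

If the regret in this environment is at most $nK/24\le P/8$, the expected number of tried pairs is at most $P/2$. A uniform $\theta$ is then never tried with probability at least $1/2$. With probability at least $1/4$, this event and $E_2$ both occur. The average regret over $\mathcal F$ is therefore at least $\Delta T/(8n)\ge Ts_\alpha(\nu)/8$. ∎

## Appendix D. Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** For the upper bound, run Trim-OMD+ with $\alpha=H/\rho(\mathcal P)\le1$. Suppose an optimal policy $\pi^*$ has profile $\nu\in\mathcal P$, and let $\alpha_\nu$ attain $\rho(\nu)$. Then $\alpha_\nu\ge H/\rho(\nu)\ge\alpha$. The expectation of a minimum is at most the minimum of the expectations, so

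$$
\mathbb E\,S_\alpha(\pi^*)\le Ts_\alpha(\nu)\le Ts_{\alpha_\nu}(\nu)\le\rho(\mathcal P).
$$

Theorem 3 now gives the claim.

For the lower bound, take any $\nu\in\mathcal P$ with $\rho(\nu)>16H$. Put

$$
d=\Big\lfloor\frac{\ln N}{\ln(KT)}\Big\rfloor\ge1,\qquad \rho'=\min_{0<\alpha\le1}\Big\{\frac{dK}\alpha+Ts_\alpha(\nu)\Big\}.
$$

Since $d\ge\ln N/(2\ln(KT))$, we have

$$
\rho'\ge\frac{\rho(\nu)}{2\ln(KT)}\ge8dK.
$$

Let $k=\lfloor\rho'/(2dK)\rfloor\ge4$ and $n=k+1$. Then $dnK\ge\rho'/2$. Evaluating the definition of $\rho'$ at $\alpha=1/k$ also gives $Ts_{1/k}(\nu)\ge\rho'/2$.

The choice $b=0$ shows that $s_{1/k}(\nu)\le1/(2k)$. Hence

$$
T\ge k\rho'\ge24dk\ge16dn.
$$

In particular $n\le T$, so $(nK)^d\le N$. Theorem 5(a) gives regret at least $\rho'/288\ge\rho(\nu)/(576\ln(KT))$. Taking the supremum over $\nu$ completes the proof. ∎

**Proof of Corollary 7.** *Upper bounds.* Take $\alpha=H/(H+V)$, so that $H/\alpha=H+V$. By Theorem 6, it suffices to show $Ts_\alpha(\nu)\le4V$.

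Choosing $b=0$ gives $Ts_\alpha\le\alpha T$ always, and $Ts_\alpha\le\alpha L$ in the first row. In the last row, choosing the left endpoint of the interval gives $Ts_\alpha\le\alpha Tr$. This handles those two rows and every case in which $V=\sqrt{HT}$.

The variance row is the moment row with $p=2$. For the moment row, take $b=c-\delta$ with $\delta>0$. Then

$$
(b-y)_+\le\frac{|y-c|^p}{\delta^{p-1}},\qquad (y-b)_+\le2\delta+\frac{|y-c|^p}{\delta^{p-1}}.
$$

If $M=0$, the spread is zero. Otherwise choose $\delta=(M/(\alpha T))^{1/p}$. Using $V^{2p-1}=(HT)^{p-1}M$ and $\alpha\le H/V$,

$$
Ts_\alpha(\nu)\le4(\alpha T)^{1-1/p}M^{1/p}\le4V.
$$

*Lower bounds.* Put $q=H/V\le1/2$ and $\delta=V^2/(2HT)\le1/2$. Let $\nu$ have mass $q$ at $0$ and mass $1-q$ at $\delta$. Its mean is at most $1/2$, and it satisfies the assumption of the row in question:

- its total loss is at most $T\delta\le V^2/H$;
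- its total $p$-th moment about $\delta$ is $Tq\delta^p\le V^{2p-1}/(HT)^{p-1}$;
- its range is $\delta\le V^2/(HT)$.

The objective defining $s_\alpha(\nu)$ is minimized at $b=0$ or $b=\delta$, so

$$
s_\alpha(\nu)=\delta\min\{\alpha(1-q),\,q\}.
$$

If $\alpha\ge q$, then $Ts_\alpha(\nu)\ge T\delta q/2=V/4$. If $\alpha<q$, then $H/\alpha>V$. Thus $\rho(\nu)\ge V/4>16H$, and Theorem 6 applied to $\{\nu\}$ gives the lower bound. ∎
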